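\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\header}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\rem}{\smallskip\noindent\emph{Remark.} }
\newcommand{\CS}{\mathcal{S}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CW}{\mathcal{W}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A Short Proof of the $1/3$ Guarantee for Submodular Optimization\\
Over Streams with Inhomogeneous Decays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many summarization tasks ask for $k$ elements of a stream that maximize a
monotone submodular function. When every element has its own lifespan, the
\textsc{HistApprox} algorithm of Zhao, Shang, Wang, Lui and Zhang maintains a
$(1/3-\epsilon)$-approximate solution. Its known analysis combines a case
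analysis of the histogram with a smoothness lemma from the sliding-window
literature. This note gives a short, self-contained proof that needs neither. At
any time there are two sets, each worth at most about as much as the output,
whose union leaves every active element with a small marginal gain. One
application of submodularity then gives the factor $(1-\epsilon)/3$.
\end{abstract}

\section{Introduction}

Choosing a few representatives from a large collection is a recurring task in
data mining, and their utility is often monotone and submodular. If the
collection is a stream, the representatives must be kept up to date as elements
arrive and expire. \textsc{SieveStreaming}~\cite{sieve} achieves a factor
$1/2-\epsilon$ when nothing expires, and Epasto et al.~\cite{epasto} achieve
$1/3-\epsilon$ over sliding windows. Zhao et al.~\cite{zhao} allow arbitrary
lifespans. Their main result~\cite[Theorem~3]{zhao} is that \textsc{HistApprox},
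which runs a small family of \textsc{SieveStreaming} instances, still achieves
$1/3-\epsilon$.

The proof of that result has two layers. The first establishes a two-case
invariant for all pairs of consecutive instances, and traces an expired instance
and its neighbor through three points in time. The second is a smoothness
lemma~\cite[Lemma~3]{zhao}, for which the reader is referred to~\cite{epasto}.
The argument there proves a separate guarantee for every solution size, splits
the optimum in two, and solves a min--max problem over the sizes and values of
the parts. Is there a more direct reason for the constant $3$?

\header{Overview of Our Approach.}
We choose the threshold of the analysis from the value $g$ that an instance has
reached, and not from the optimum. The candidate set whose threshold lies just
above $g/k$ cannot be full, so it leaves every processed element with gain at
most about $g/k$. We then show that two instances have together processed all
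active data: the one that gives the output, and a past one whose value is at most
slightly larger. The optimum is therefore at most about $g$ for each of two
candidate sets, plus $k$ gains of about $g/k$.

The proof thus consists of two short lemmas and one inequality:
\begin{itemize}
\item Lemma~\ref{lem:sieve} concerns a single candidate set. It removes the
distinction between full and non-full sets, the size-dependent guarantees, the
splitting of the optimum, and the min--max step.
\item Lemma~\ref{lem:cover} follows a single instance. It removes the invariant
on consecutive instances and the case analysis built on it.
\end{itemize}

\section{Problem Statement}

\header{Inhomogeneous Decay.}
An element $v$ of a ground set $V$ arrives at an integer time $t_v$ with a known
lifespan $l_v\in\{1,2,\ldots,\infty\}$. Its \emph{deadline} is $d_v\triangleq
t_v+l_v-1$. The active set at time $t$ is $\CS_t\triangleq\{v\colon t_v\le t\le
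d_v\}$. Several elements may arrive together.

\header{Monotone Submodular Function.}
The utility $f\colon 2^V\to\mathbb{R}_{\ge0}$ has $f(\emptyset)=0$, and its gains
$\delta(v|S)\triangleq f(S\cup\{v\})-f(S)$ are non-negative and non-increasing in
$S$. Adding elements one at a time gives $f(P\cup Q)\le f(P)+f(Q)$ and the
standard bound~\cite{nwf}
\begin{equation}\label{eq:sub}
f(O)\le f(C)+\sum_{v\in O}\delta(v|C)\qquad\text{for all finite }O,C\subseteq V.
\end{equation}

\header{Objective.}
Given a budget $k\ge1$, we want at every time $t$ a set of at most $k$ active
elements whose value is close to
\[
\OPT_t\triangleq\max\{f(S)\colon S\subseteq\CS_t,\ |S|\le k\}.
\]
Throughout, $0<\epsilon<1$.

\section{Algorithms}

This section recalls the two algorithms and states the results. Complete proofs
follow the references.

\subsection{Warm-up: The \textsc{SieveStreaming} Algorithm}

\header{Algorithm Description.}
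We use the form of \textsc{SieveStreaming}~\cite{sieve} outlined in~\cite{zhao}
and detailed in~\cite{tracking}. Let $\Theta\triangleq\{(1+\epsilon)^r/(2k)\colon
r\in\mathbb{Z}\}$. An instance $\CA$ records the largest singleton value $m$ fed
to it, initially $0$, and holds a candidate set $C_\theta$ for each threshold
$\theta\in\Theta\cap[m/(2k),m]$. When fed an element $v$, it updates $m$, drops
the thresholds that leave this range, and opens empty sets for those that enter
it. It then adds $v$ to every $C_\theta$ with $|C_\theta|<k$ and
$\delta(v|C_\theta)\ge\theta$.

The output of $\CA$ is the best candidate set it has held so far, initially
$\emptyset$, and $g(\CA)$ denotes its value. Thus \emph{feeding an instance never
decreases its value}. The proof in~\cite{zhao} also assumes this property, under
the name suffix-monotonicity, and our closing note shows that it cannot be
omitted. An instance that has been fed nothing is \emph{blank}. A copy of an
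instance counts as having been fed whatever the original was fed.

\header{Analysis.}
We need one fact about the candidate sets.

\begin{lemma}\label{lem:sieve}
For every instance $\CA$ there is a set $C$ such that $f(C)\le g(\CA)$ and
$\delta(v|C)\le(1+\epsilon)g(\CA)/k$ for every element $v$ fed to $\CA$.
\end{lemma}

\rem
By~\eqref{eq:sub}, any $k$ elements fed to $\CA$ are worth at most
$(2+\epsilon)g(\CA)$. This recovers the usual factor $1/2-\epsilon$.

\subsection{\textsc{HistApprox}: Two Instances Cover the Active Data}

\header{Algorithm Description.}
\textsc{HistApprox}~\cite[Alg.~2]{zhao} keeps an index set $\bx$, initially
empty, and an instance $\CA_i$ for each $i\in\bx$. We index instances by
deadline, so that indices never shift: index $l$ at time $t$ in~\cite{zhao} is
our index $t+l-1$. The arrivals at time $t$ are grouped into batches by deadline.
Each batch in turn, say with deadline $d$, is handled in three steps.
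\begin{itemize}
\item \textbf{Create.} If $d\notin\bx$, insert it. If the new index has a
successor $d'$ in $\bx$, let $\CA_d$ be a copy of $\CA_{d'}$, and feed it the
elements of earlier batches with deadlines in $[d,d')$. If it has no successor,
let $\CA_d$ be blank.
\item \textbf{Feed.} Feed the batch to every $\CA_i$ with $i\le d$.
\item \textbf{Prune.} For each surviving $i\in\bx$ in increasing order, find the
largest $j>i$ with $g(\CA_j)\ge(1-\epsilon)g(\CA_i)$, if there is one, and delete
all indices strictly between $i$ and $j$.
\end{itemize}
After all batches of time $t$, the instance with the smallest index (a blank one
if $\bx=\emptyset$) gives the output $S_t$. Then index $t$, if present, expires
and is deleted.

\header{Analysis.}
The output instance may have missed some active elements. All of them, however,
were seen by one earlier instance of bounded value.

\begin{lemma}\label{lem:cover}
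The instance $\CA$ that gives the output at time $t$ has been fed only elements
of $\CS_t$. Moreover, there is an instance $\CW$ with $(1-\epsilon)g(\CW)\le
g(\CA)$ such that every element of $\CS_t$ has been fed to $\CA$ or to $\CW$.
\end{lemma}

Here $\CW$ is a snapshot used only in the analysis, and it may hold expired
elements. Applying Lemma~\ref{lem:sieve} to $\CA$ and $\CW$ gives the main
theorem of~\cite{zhao}.

\begin{theorem}\label{thm:main}
At every time $t$, \textsc{HistApprox} outputs a set $S_t\subseteq\CS_t$ with
$|S_t|\le k$ and
\[
f(S_t)\ge\frac{1-\epsilon}{3}\,\OPT_t\ge\Bigl(\frac13-\epsilon\Bigr)\OPT_t.
\]
\end{theorem}

\rem
Lifespans need not be bounded. The proof does not depend on the order of the
batches within a time step, or on which pairs $i<j$ with
$g(\CA_j)\ge(1-\epsilon)g(\CA_i)$ are used for pruning.

\section{Related Work}

\header{Threshold Algorithms.}
That a non-full candidate set bounds all marginal gains is one half of the
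analysis of Badanidiyuru et al.~\cite{sieve}. Lemma~\ref{lem:sieve} picks a
threshold at which the other half is not needed. Relating thresholds to the best
value found so far is also the idea behind \textsc{Sieve-Streaming++} of Kazemi
et al.~\cite{kazemi}, where it serves to save memory.

\header{Submodular Optimization with Expiring Data.}
The algorithm and the guarantee studied here are due to Zhao et al.~\cite{zhao},
who also apply them to influence maximization~\cite{tracking}. The closest earlier
arguments concern sliding windows. The constant $1/3$, and the comparison of the
output with an expired instance, come from Epasto et al.~\cite[Lemmas~4.1, 4.2
and Theorem~4.3]{epasto}. Chen et al.~\cite{chen} obtain $1/4-\epsilon$ by a
black-box reduction. They already argue from the last relevant pruning, and they
note that remembering the best solution makes any streaming algorithm
suffix-monotone. Lemma~\ref{lem:cover} carries their last-pruning idea to
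arbitrary lifespans, where new instances can appear between old ones. The point
is that passing from an instance to its copy merely continues the same run.

\header{Streaming Models.}
The pruning rule goes back to the smooth histograms of Braverman and
Ostrovsky~\cite{smooth}, which Krauthgamer and Reitblat~\cite{almost} extend to
subadditive functions. Blank et al.~\cite{expiration} study counting, sampling and
geometric problems on streams with individual expiration times.

\section{Conclusion}

The constant $3$ in the guarantee of \textsc{HistApprox} counts three terms: a
candidate set of the output instance, a candidate set of one past instance, and
the $k$ small gains that remain. Once thresholds are chosen from the values of
these two instances, no smoothness lemma is required.

\section*{Proof of Lemma~\ref{lem:sieve}}

\begin{proof}
Write $g=g(\CA)$. If $m=0$, take $C=\emptyset$. Otherwise, just after an element
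of value $m$ was fed, the set with the largest threshold was non-empty, so
$g>m/(1+\epsilon)>m/2$.

Choose $\theta\in\Theta$ with $g<k\theta\le(1+\epsilon)g$. Since $\theta>m/(2k)$,
this threshold has never been dropped. Let $C=C_\theta$, regarded as empty until
it is opened. Then
\[
\theta|C|\le f(C)\le g<k\theta,
\]
so $C$ has never been full. Hence every element $v$ fed to $\CA$ either joined
$C$ or had gain below $\theta$ when it was fed. (If $C_\theta$ was not yet open,
this is because $f(\{v\})<\theta$.) By submodularity,
$\delta(v|C)<\theta\le(1+\epsilon)g/k$.
\end{proof}

\section*{Proof of Lemma~\ref{lem:cover}}

\begin{proof}
The algorithm is designed so that, after each Feed step,
\begin{equation}\label{eq:fed}
\text{every $\CA_i$ has been fed exactly the elements handled so far with
deadline at least $i$.}
\end{equation}
Copying and feeding preserve this by definition. So does starting $\CA_d$ blank,
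because pruning never deletes the largest index: an earlier element with deadline
at least $d$ would have left an index at least $d$ in $\bx$. All indices present
at time $t$ are at least $t$, so~\eqref{eq:fed} gives the first claim.

Now fix $t$ and follow the execution up to the output at time $t$. At each
moment, call the instance with the smallest index $\ge t$ the \emph{leader},
taking a blank instance if there is none. The leader never expires in this
period, and the final leader is $\CA$.

Consider the last moment at which pruning deletes the leader, say between indices
$i$ and $j$. Then $i<t$, and $\CA_j$ becomes the leader. Let $\CW$ be a snapshot
of $\CA_i$ at this moment. By~\eqref{eq:fed}, $\CW$ has been fed every element of
$\CS_t$ handled so far. By the pruning rule, the leader now has value at least
$(1-\epsilon)g(\CW)$. If no leader is ever deleted, both statements hold at the
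start of the execution with $\CW$ blank.

From then on, the leader is replaced only when an index $d\ge t$ is created ahead
of it, and then $\CA_d$ starts as a copy of the old, possibly blank, leader. The
successive leaders therefore form a single run of \textsc{SieveStreaming}. This
run is fed every remaining batch with deadline at least $t$, its value never
decreases, and it ends as $\CA$.
\end{proof}

\section*{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Take $\CA$ and $\CW$ from Lemma~\ref{lem:cover}. The output $S_t$ consists of at
most $k$ elements fed to $\CA$, so it is feasible. Put $G=g(\CA)/(1-\epsilon)$,
which bounds both $g(\CA)$ and $g(\CW)$. Let $P$ and $Q$ be the sets that
Lemma~\ref{lem:sieve} gives for $\CA$ and $\CW$. Every $v\in\CS_t$ was fed to one
of the two instances, so $\delta(v|P\cup Q)\le(1+\epsilon)G/k$.
By~\eqref{eq:sub} with $C=P\cup Q$,
\[
\OPT_t\le f(P)+f(Q)+(1+\epsilon)G
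\le(1-\epsilon)G+G+(1+\epsilon)G=\frac{3f(S_t)}{1-\epsilon}.\qedhere
\]
\end{proof}

\section*{A Note on \textsc{SieveStreaming} and \textsc{HistApprox}}

The following comments concern the algorithms. The proofs above do not use them.

\header{The acceptance rule.}
In its original form~\cite{sieve}, \textsc{SieveStreaming} compares the gain with
$(k\theta-f(C_\theta))/(k-|C_\theta|)$ in place of $\theta$. Induction on
$|C_\theta|$ still gives $f(C_\theta)\ge\theta|C_\theta|$, so the required gain is
at most $\theta$. Lemma~\ref{lem:sieve} uses only these two facts about the rule.
Theorem~\ref{thm:main} therefore holds for this form too.

\header{The cost.}
The usual count~\cite{smooth,epasto} applies. After pruning, any three consecutive
indices $i<i'<i''$ satisfy $g(\CA_{i''})<(1-\epsilon)g(\CA_i)$. Let $\Phi$ be the
ratio of the largest to the smallest positive singleton value. Positive values of
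instances differ by a factor of at most $k\Phi$, so there are
$O(\epsilon^{-1}\log 2k\Phi)$ instances, each with $O(\epsilon^{-1}\log 2k)$ sets.
For $\Phi$ polynomial in $k$, this gives the $O(\epsilon^{-2}\log^2k)$ candidate
sets counted in~\cite[Theorem~4]{zhao}. Storing $\CS_t$ and replaying it in the
Create step are additional costs.

\header{Suffix-monotonicity is necessary.}
Suppose instances forget the sets of dropped thresholds and report only their best
\emph{current} set. Their values can then decrease, and the guarantee fails.

To see this, let $k\ge4$ be even, let the elements be sets of weighted points, and
let $f$ be the weight of their union. Take the following pairwise disjoint sets:
$o_1,\ldots,o_k$ of weight $17$; $p_1,\ldots,p_{k/2}$ of weight $16$;
$q_1,\ldots,q_{k/2}$ of weight $4$; and $k$ \emph{fillers} of weight $\theta$ for
each $\theta\in\Theta\cap[5,10]$. Let $b$ consist of weight $7$ from each $o_r$
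and weight $6$ from each $p_r$, for a total of $10k$. Let $z$ consist of all the
$p_r$ and a new point of weight $1$, for a total of $8k+1$. At time $1$, three
batches arrive in this order:
\begin{itemize}
\item deadline $1$: the fillers by increasing weight, then $b$;
\item deadline $2$: the $o_r$;
\item deadline $3$: the $p_r$, then the $q_r$.
\end{itemize}
The final thresholds of $\CA_1$ lie in $[5,10k]$. Those up to $10$ are filled by
their own fillers, and the others accept only $b$, so $g(\CA_1)\le10k$. In
$\CA_3$, a threshold in $[2,4]$ accepts the whole batch, so $g(\CA_3)=10k$. Index
$2$ is therefore pruned.

At time $2$, the element $z$ arrives with deadline $3$, and $\CA_3$ drops all
thresholds up to $4$. Its remaining sets cover only points of $z$, so
$f(S_2)\le8k+1$. But $z$ and $k-1$ of the $o_r$ give $\OPT_2\ge25k-16$. The ratio
of these bounds tends to $8/25$, which is below $1/3-\epsilon$ when
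$\epsilon<1/75$. Storing one extra set per instance, the best so far, supplies the
property that both~\cite{zhao} and this note rely on.

\end{document}
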